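# An invariant set proof of strong convergence for split variational inclusions and nonexpansive semigroups in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wen and Chen on a general iterative method for a split variational inclusion and a nonexpansive semigroup in real Hilbert spaces, where a common solution is assumed to exist. We exhibit arbitrarily small sets around the limit that are invariant under all but finitely many steps of the method. Each late step then contracts the distance to such a set, which gives strong convergence. Of the conditions on the weights $\alpha_n$ and averaging times $s_n$, the proof uses only $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $s_n\to\infty$, so both difference conditions of the original theorem can be dropped. The step size bound $\epsilon\|A\|^2<1$ is relaxed to $\epsilon\|A\|^2<2$, and an example shows that equality cannot be allowed.

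**MSC:** 47H09; 47H20; 47J25

**Keywords:** split variational inclusion; nonexpansive semigroup; invariant set; strong convergence; general iterative method

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $\rho\in(0,1)$. A *nonexpansive semigroup* on $H_1$ is a family $\mathscr T=\{T(s):s\ge0\}$ of nonexpansive self-mappings such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $s\mapsto T(s)x$ is continuous. We write $\operatorname{Fix}(\mathscr T)$ for its set of common fixed points and

$$M_tx=\frac1t\int_0^tT(s)x\,ds,\qquad t>0,$$

for its means. A bounded linear operator $B$ on $H_1$ is *strongly positive with constant* $\overline\gamma>0$ if $\langle Bx,x\rangle\ge\overline\gamma\|x\|^2$ for all $x$. We do not require $B$ to be self-adjoint.

In 1997, Shimizu and Takahashi [1] approximated points of $\operatorname{Fix}(\mathscr T)$ by a Halpern-type iteration built from the means $M_t$. In 2006, Marino and Xu [2] studied the scheme

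$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Tx_n$$

for one nonexpansive mapping $T$ and a contraction $f$. Cianciaruso *et al.* [3] carried it over to semigroups and equilibrium problems.

Now let $A:H_1\to H_2$ be bounded and linear, and let $B_i:H_i\to2^{H_i}$, $i=1,2$, be maximal monotone, with resolvents $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$, $\lambda>0$. The *split variational inclusion*, a case of a problem of Moudafi [4], asks for a point of

$$\mathscr Z=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$

Byrne *et al.* [5] solved it by iterating

$$U=J_\lambda^{B_1}\bigl[I+\epsilon A^*(J_\lambda^{B_2}-I)A\bigr],\tag{1.1}$$

and Kazmi and Rizvi [6] combined $U$ with a nonexpansive mapping in a viscosity scheme. In 2015, Wen and Chen [7] considered

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)M_{s_n}Ux_n.\tag{1.2}$$

Their main result is the following. Here $L=\|A\|^2$ is the spectral radius of $A^*A$.

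**Theorem WC** ([7, Theorem 3.2]). *Let $A,B_1,B_2,\mathscr T$ be as above, with $\Omega=\operatorname{Fix}(\mathscr T)\cap\mathscr Z\neq\emptyset$. Let $B$ be strongly positive with constant $\overline\gamma$, let $f$ be a $\rho$-contraction on $H_1$, and let $\lambda>0$, $0<\gamma<\overline\gamma/\rho$, $0<\epsilon<1/L$. Suppose that $\alpha_n\in(0,1)$ and $s_n>0$ satisfy*

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad s_n\to\infty,\tag{1.3}$$

$$\sum_n|\alpha_n-\alpha_{n-1}|<\infty,\qquad\frac{|s_n-s_{n-1}|}{s_n\alpha_n}\to0.\tag{1.4}$$

*Then, for every $x_1\in H_1$, the sequence (1.2) converges strongly to the unique $q\in\Omega$ such that*

$$\langle(B-\gamma f)q,\,q-w\rangle\le0,\qquad\forall w\in\Omega.\tag{1.5}$$

The proof in [7] first bounds the iterates. It then derives $x_{n+1}-x_n\to0$ from (1.4), and deduces four further limit relations, one of them through a uniform ergodic lemma from [1]. It concludes with Opial's property and Xu's lemma on recursive inequalities [8].

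The usual way to shorten such proofs is the subsequence method of Maingé [9] and Saejung and Yotkaew [10], or a general theorem on strongly nonexpansive sequences; see Aoyama and Kimura [11] and Aoyama [12, Theorem 5.3]. These theorems require that an operator which almost preserves the distance from a point to a solution must almost fix that point. The operators $M_{s_n}U$ can fail this requirement under the hypotheses of Theorem WC (Example 4.2).

Our proof makes no estimate on the iterates until its last lines. For a suitable $\theta<1$ and each $r>0$, we show that the set

$$K=\{x:\ \|x-q\|\le r,\ \|Ux-q\|\le\theta r\}$$

is invariant under all late steps of (1.2). Since those steps are contractions, $\operatorname{dist}(x_n,K)\to0$. No boundedness step, asymptotic regularity or lemma on recursive inequalities is needed. We obtain Theorem WC without (1.4) and for $0<\epsilon<2/L$.

The two lemmas of Section 2 are known in substance, and we prove both. The first is the standard estimate for $U$ (compare [4, 5]). The second is the telescoping argument of nonlinear ergodic theory, due to Baillon [13] and Brézis and Browder [14]. The idea of examining only the steps at which the error rises is Maingé's [9], and a level-crossing form of it appears in [15, Lemma 3.1]. What we add is the set $K$ and the resulting proof, which we have not seen elsewhere.

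## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. Besides Banach's contraction principle and the weak sequential compactness of closed balls, we use two textbook facts [16].

* The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $u=P_Cx$ if and only if $u\in C$ and $\langle x-u,w-u\rangle\le0$ for all $w\in C$.
* The resolvent of a maximal monotone operator is single-valued and everywhere defined.

Put $J_i=J_\lambda^{B_i}$ and $R_i=I-J_i$. Since $R_ix\in\lambda B_i(J_ix)$, monotonicity gives $\langle J_ix-J_iy,R_ix-R_iy\rangle\ge0$. As $J_i+R_i=I$, it follows that

$$\|R_ix-R_iy\|^2\le\langle R_ix-R_iy,x-y\rangle,\qquad\|J_ix-J_iy\|^2\le\|x-y\|^2-\|R_ix-R_iy\|^2.\tag{2.1}$$

Passing to the limit in the first inequality shows that

$$y_n\rightharpoonup y\ \text{ and }\ R_iy_n\to0\quad\Longrightarrow\quad R_iy=0.\tag{2.2}$$

Also, $R_ix=0$ if and only if $0\in B_ix$. Hence $\mathscr Z=\{x:R_1x=0,\ R_2Ax=0\}$.

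**Lemma 2.1.** *Let $\epsilon>0$, $\epsilon L<2$ and $p\in\mathscr Z$. Then $U$ is nonexpansive and $\operatorname{Fix}(U)=\mathscr Z$. If $z_n\rightharpoonup z$ and $\|z_n-p\|^2-\|Uz_n-p\|^2\to0$, then $z\in\mathscr Z$.*

*Proof.* Write $U=J_1V$ with $V=I-\epsilon A^*R_2A$. Apply the second inequality of (2.1) to $J_1$, expand $\|Vx-Vy\|^2$, and apply the first inequality to $R_2$. This gives

$$\|Ux-Uy\|^2\le\|x-y\|^2-\epsilon(2-\epsilon L)\|R_2Ax-R_2Ay\|^2-\|R_1Vx-R_1Vy\|^2,$$

so $U$ is nonexpansive. Both $V$ and $U$ fix every point of $\mathscr Z$. Taking $x=z_n$ and $y=p$, we get $R_2Az_n\to0$ and $R_1Vz_n\to0$. The first of these limits gives $Vz_n-z_n\to0$. Thus $Az_n\rightharpoonup Az$ and $Vz_n\rightharpoonup z$, and (2.2) yields $z\in\mathscr Z$. The case of a constant sequence shows that $\operatorname{Fix}(U)\subset\mathscr Z$. □

Each $M_t$ is nonexpansive and fixes every point of $\operatorname{Fix}(\mathscr T)$. We need only one more property of the means.

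**Lemma 2.2.** *Let $\operatorname{Fix}(\mathscr T)\ne\emptyset$. If $\{u_n\}$ is bounded, $t_n\to\infty$ and $M_{t_n}u_n\rightharpoonup z$, then $z\in\operatorname{Fix}(\mathscr T)$.*

*Proof.* Fix $h>0$, and put $v=z-T(h)z$ and $g_n(s)=\|T(s)u_n-T(h)z\|^2$. Since $\mathscr T$ has a fixed point, $0\le g_n(s)\le c$ for a constant $c$ independent of $n$ and $s$. Since $T(h)$ is nonexpansive,

$$g_n(s+h)\le\|T(s)u_n-z\|^2=g_n(s)-2\langle T(s)u_n-z,v\rangle-\|v\|^2.$$

Averaging over $s\in[0,t_n]$, we find

$$\|v\|^2+2\langle M_{t_n}u_n-z,v\rangle\le\frac1{t_n}\Bigl(\int_0^hg_n-\int_{t_n}^{t_n+h}g_n\Bigr)\le\frac{ch}{t_n}.$$

Letting $n\to\infty$ gives $v=0$. □

## 3 Main results

We work under the following hypothesis.

**(H)** $A:H_1\to H_2$ is bounded and linear, $B_1$ and $B_2$ are maximal monotone on $H_1$ and $H_2$, and $\mathscr T$ is a nonexpansive semigroup on $H_1$ with $\Omega=\operatorname{Fix}(\mathscr T)\cap\mathscr Z\ne\emptyset$. The operator $B$ is strongly positive with constant $\overline\gamma$, and $f$ is a $\rho$-contraction on $H_1$. Finally, $\lambda>0$, $0<\gamma<\overline\gamma/\rho$, $\epsilon>0$ and $\epsilon L<2$.

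Fix a number $\beta$ with $\gamma\rho<\beta<\overline\gamma$, and put $\kappa=\beta-\gamma\rho>0$.

**Theorem 3.1.** *Assume (H). For all sufficiently small $\alpha>0$ and all $t>0$, the mapping $\Phi=\alpha\gamma f+(I-\alpha B)M_tU$ satisfies*

$$\|\Phi x-\Phi y\|\le\alpha\gamma\rho\|x-y\|+(1-\alpha\beta)\|Ux-Uy\|\le(1-\kappa\alpha)\|x-y\|.\tag{3.1}$$

*Moreover, (1.5) has exactly one solution $q\in\Omega$.*

*Proof.* If $\alpha\beta<1$ and $\alpha\|B\|^2\le2(\overline\gamma-\beta)$, then

$$\|(I-\alpha B)x\|^2\le(1-2\alpha\overline\gamma+\alpha^2\|B\|^2)\|x\|^2\le(1-\alpha\beta)^2\|x\|^2.$$

This gives (3.1), because $M_t$ and $U$ are nonexpansive.

The fixed point set of a nonexpansive mapping $S$ equals $\bigcap_x\{p:\|Sx-p\|\le\|x-p\|\}$, and each set in this intersection is a closed half-space or the whole space. So $\Omega$ is closed and convex. For $\alpha$ as above, $P_\Omega(\alpha\gamma f+I-\alpha B)$ is a $(1-\kappa\alpha)$-contraction, and its fixed points are exactly the solutions of (1.5) in $\Omega$. □

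**Theorem 3.2.** *Assume (H), and let $\alpha_n\in(0,1)$ and $s_n>0$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $s_n\to\infty$. Then, for every $x_1\in H_1$, the sequence (1.2) converges strongly to the unique solution $q\in\Omega$ of (1.5).*

*Proof.* Put $\Phi_n=\alpha_n\gamma f+(I-\alpha_nB)M_{s_n}U$ and $d=\gamma f(q)-Bq$. Then $x_{n+1}=\Phi_nx_n$ and $\Phi_nq=q+\alpha_nd$. We consider only indices so large that (3.1) holds for $\Phi_n$. Fix $r>0$ and $\theta\in(\gamma\rho/\beta,1)$, and set

$$K=\{x:\ \|x-q\|\le r,\ \|Ux-q\|\le\theta r\},\qquad\delta=(\beta\theta-\gamma\rho)r>0.$$

Note that $q\in K$. We claim that $\Phi_n(K)\subset K$ for all large $n$.

Suppose not. Then, along a subsequence, there are $y_n\in K$ with $z_n=\Phi_ny_n\notin K$. Applying (3.1) to $y_n$ and $q$ gives

$$\|z_n-q-\alpha_nd\|\le\alpha_n\gamma\rho r+(1-\alpha_n\beta)\theta r=\theta r-\alpha_n\delta.\tag{3.2}$$

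For large $n$ this implies $\|z_n-q\|\le r$. So $z_n$ violates the second condition defining $K$, and

$$\theta r<\|Uz_n-q\|\le\|z_n-q\|\le\theta r+\alpha_n\|d\|.\tag{3.3}$$

Pass to a further subsequence with $z_n\rightharpoonup z$. By (3.3) and Lemma 2.1, $z\in\mathscr Z$. Since $K$ is bounded,

$$z_n-M_{s_n}Uy_n=\alpha_n\bigl(\gamma f(y_n)-BM_{s_n}Uy_n\bigr)\to0,$$

so $z\in\operatorname{Fix}(\mathscr T)$ by Lemma 2.2. Thus $z\in\Omega$, and (1.5) gives $\langle d,z-q\rangle\le0$.

On the other hand, the Cauchy–Schwarz inequality, (3.2) and $\|z_n-q\|>\theta r$ give

$$\|z_n-q\|^2-\alpha_n\langle d,z_n-q\rangle\le(\theta r-\alpha_n\delta)\|z_n-q\|\le\|z_n-q\|^2-\alpha_n\delta\theta r.$$

Hence $\langle d,z_n-q\rangle\ge\delta\theta r$, and so $\langle d,z-q\rangle\ge\delta\theta r>0$. This contradiction proves the claim.

By the claim and (3.1), for all large $n$,

$$\operatorname{dist}(x_{n+1},K)\le\inf_{y\in K}\|\Phi_nx_n-\Phi_ny\|\le(1-\kappa\alpha_n)\operatorname{dist}(x_n,K).$$

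Since $\sum_n\alpha_n=\infty$, we get $\operatorname{dist}(x_n,K)\to0$, and therefore $\limsup_n\|x_n-q\|\le r$. As $r>0$ was arbitrary, $x_n\to q$. □

**Theorem 3.3.** *Assume (H) with $B=I$ and $\gamma=\overline\gamma=1$, and let $\alpha_n,s_n$ be as in Theorem 3.2. Then every sequence satisfying*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)M_{s_n}Ux_n$$

*converges strongly to the unique point $q$ with $q=P_\Omega f(q)$.*

*Proof.* This is a case of Theorem 3.2, in which (1.5) says that $q=P_\Omega f(q)$. □

**Remark 3.1.** Theorem 3.2 contains Theorem WC, and Theorem 3.3 contains [7, Theorem 3.3]. The iteration of [6] and [7, Theorem 3.4], which has a single nonexpansive mapping in place of the means, is a different scheme and is not treated here.

**Remark 3.2.** The proof in [7] uses the bound $\|I-\alpha B\|\le1-\alpha\overline\gamma$, which can fail if $B$ is not self-adjoint. Working with $\beta<\overline\gamma$ covers that case as well.

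## 4 Numerical results

The first example illustrates Theorem 3.2 when both conditions in (1.4) fail, and shows that $\epsilon L=2$ cannot be allowed. The second explains the shape of $K$. Neither is used in the proofs above. In both, $B=I$ and $\gamma=\lambda=1$.

**Example 4.1.** Let $H_1=\mathbb R\times\mathbb C$, viewed as a real space, and $H_2=\mathbb R$. Put $A(a,\zeta)=a$, $T(s)(a,\zeta)=(a,e^{is}\zeta)$ and $f\equiv(1,0)$. Let $B_1=0$, and let $B_2$ be the normal cone operator of $\{0\}$. Then $L=1$, $\Omega=\{0\}$ and $U(a,\zeta)=((1-\epsilon)a,\zeta)$.

Take $s_n=2^n\pi$, with $\alpha_n=(n+1)^{-1}$ for odd $n$ and $\alpha_n=(n+1)^{-2}$ for even $n$. Then (1.3) holds and both conditions in (1.4) fail. Starting from $x_1=0$, we have $x_n=(a_n,0)$, where

$$a_{n+1}=\alpha_n+(1-\alpha_n)(1-\epsilon)a_n.\tag{4.1}$$

By Theorem 3.2, $a_n\to0$ whenever $0<\epsilon<2$. Table 1 lists some early values.

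**Table 1. Values of $a_n$ from (4.1), rounded to four decimals**

| $n$ | $\epsilon=1/2$ | $\epsilon=3/2$ | $\epsilon=2$ |
|---|---|---|---|
| 2 | 0.5000 | 0.5000 | 0.5000 |
| 3 | 0.3333 | −0.1111 | −0.3333 |
| 4 | 0.3750 | 0.2917 | 0.5000 |
| 5 | 0.2200 | −0.1000 | −0.4400 |
| 9 | 0.1058 | −0.0670 | −0.5450 |
| 10 | 0.1476 | 0.1302 | 0.5905 |

For $\epsilon=2$, (4.1) is Halpern's iteration for a reflection, in the spirit of Suzuki's counterexample [17]. It can be written as

$$(-1)^{n+1}a_{n+1}-(-1)^na_n=(-1)^{n+1}\alpha_n(1+a_n).$$

If $a_n\to0$, the series of the left-hand sides would converge. On the right, however, the odd terms would sum to $+\infty$ while the even terms would be absolutely summable. So $a_n\not\to0$.

**Example 4.2.** Let $H_1=H_2=L^2(0,1)$, and identify real numbers with constant functions. Extend $u\in H_1$ to $\tilde u$ on $(-\infty,1)$ by setting $\tilde u(\xi)=|u(\xi-\lfloor\xi\rfloor)|$ for $\xi<0$, and define

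$$(T(s)u)(\xi)=\tilde u(\xi-s).$$

The extension of $T(s)u$ is $\tilde u(\cdot-s)$, which gives the semigroup law. Orbits are continuous because translation is continuous in $L^2_{\rm loc}$. Each $T(s)$ is nonexpansive because $\bigl||a|-|b|\bigr|\le|a-b|$.

Let $A=I$, $B_2=0$, $\epsilon=1/2$ and $f\equiv1$, and let $B_1$ be the normal cone operator of $C=\{u:u\le0\}$. Then $U=P_C$ and $\mathscr Z=C$. Since $T(1)u=|u|$, we have $\Omega=\{0\}$ and $q=0$. With $s_n=n$ and $\alpha_n=(n+1)^{-1/2}$, all hypotheses of Theorem WC hold.

For $0<r<1$ and the constant function $y=-r$, we have

$$(M_nUy)(\xi)=r\Bigl(1-\frac{2\xi}n\Bigr).$$

Thus $\|y-q\|-\|M_nUy-q\|\to0$, whereas $\|y-M_nUy\|\to2r$. So $\{M_nU\}$ is not of strongly quasinonexpansive type in the sense of [12]. Moreover, for large $n$,

$$\Phi_ny\ge r+\alpha_n(1-r)-\frac{2r}n>r\quad\text{on }(0,1).$$

Hence no closed ball about $q$ of radius $r<1$ is eventually invariant. The condition on $\|Ux-q\|$ in the definition of $K$ excludes points such as $y$.

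## References

1. Shimizu, T, Takahashi, W: Strong convergence to common fixed points of families of nonexpansive mappings. J. Math. Anal. Appl. **211**, 71–83 (1997)
2. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43–52 (2006)
3. Cianciaruso, F, Marino, G, Muglia, L: Iterative methods for equilibrium and fixed point problems for nonexpansive semigroups in Hilbert spaces. J. Optim. Theory Appl. **146**, 491–509 (2010)
4. Moudafi, A: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275–283 (2011)
5. Byrne, C, Censor, Y, Gibali, A, Reich, S: The split common null point problem. J. Nonlinear Convex Anal. **13**, 759–775 (2012)
6. Kazmi, KR, Rizvi, SH: An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping. Optim. Lett. **8**, 1113–1124 (2014)
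7. Wen, D-J, Chen, Y-A: Iterative methods for split variational inclusion and fixed point problem of nonexpansive semigroup in Hilbert spaces. J. Inequal. Appl. **2015**, 24 (2015)
8. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. (2) **66**, 240–256 (2002)
9. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
10. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
11. Aoyama, K, Kimura, Y: Strong convergence theorems for strongly nonexpansive sequences. Appl. Math. Comput. **217**, 7537–7545 (2011)
12. Aoyama, K: Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space. arXiv:1709.08901 (2017)
13. Baillon, J-B: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A **280**, 1511–1514 (1975)
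14. Brézis, H, Browder, FE: Nonlinear ergodic theorems. Bull. Am. Math. Soc. **82**, 959–961 (1976)
15. Barros, P, Guigues, V, Behling, R, Santos, L-R: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
16. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
17. Suzuki, T: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602–613 (2009)
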